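\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\argmin}{\textnormal{argmin}}
\newcommand{\bref}[1]{\textbf{\ref{#1}}}
\newcommand{\beqref}[1]{\textbf{(\ref{#1})}}

\begin{document}

\title[Randomized acceleration with relative errors]{A randomized accelerated
forward-backward method which tolerates oblivious relative errors of inverse
polylogarithmic size}
\author{Claude}
\date{Autonomous unpublished manuscript}

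\begin{abstract}
We consider the minimization of $F=f+g$ on a real Hilbert space, where $f$ is
convex with a Lipschitz gradient, $g$ is proper, convex and lower
semicontinuous, and $F$ has a minimizer. The forward-backward step, with a
sufficiently small constant step size, is available only up to an error whose
norm is at most $\alpha$ times the length of the step. The error is oblivious:
it is an arbitrary but fixed function of the point at which the step is taken.
For $\alpha$ below a small absolute constant we construct a randomized method
which makes at most $N$ perturbed steps and has expected error
$O(N^{-2+18\alpha^{1/4}})$. The error is measured by a Moreau envelope of $F$,
or by $F$ itself when $g\equiv0$. In particular, the optimal rate $O(1/N^2)$ is
preserved when $\alpha=O(1/\ln^4N)$, whereas the published bounds require
$\alpha=O(1/\sqrt N)$. By a result of Vasin and Gasnikov, linear span methods
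lose this rate when $\alpha\ln N\to\infty$. Hence, for randomized linear span
methods, the largest error level compatible with full acceleration lies between
two powers of $1/\ln N$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background:}\label{subsec:Background}
Regularized least squares, sparse recovery and matrix completion are all
instances of the problem
\begin{equation}\label{eq:Minimize}
\min\{F(x):=f(x)+g(x):\ x\in H\},
\end{equation}
where $H$ is a real Hilbert space, $f$ and $g$ are convex, and the gradient
$f'$ is Lipschitz continuous with a constant $L(f')$. The basic tool for solving
\beqref{eq:Minimize} is the forward-backward map $p_L$, which performs a
gradient step on $f$ and then a proximal step on $g$ (see \beqref{eq:p_L}
below). Iterating $p_L$ gives an error $O(1/N)$ in the function values after $N$
steps. The accelerated methods of Nesterov \cite{Nesterov} and of Beck and
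Teboulle \cite{BeckTeboulle} (FISTA) give $O(1/N^2)$.

Often $p_L$ is not evaluated exactly, and there is a considerable literature on
the effect of errors on accelerated methods, e.g., \cite{DGN,Schmidt,Villa}.
Reem and De Pierro \cite{ReemDePierro} studied the most direct notion of
inexactness, namely $x_k=p_L(y_k)+e_k$. They proved that FISTA keeps its rate if
$\|e_k\|$ is bounded by an adaptively computed quantity of order at most
$s_k/k^2$, where $\sum_ks_k<\infty$. One of their motivations was
superiorization \cite{CDH}, in which the perturbations are inserted on purpose.
There one would like them to be large. This leads to the question addressed
here: how large can the perturbations be, compared with the steps themselves,
if we may redesign the method but want to keep the accelerated rate?

Accordingly, we consider errors which satisfy
\begin{equation}\label{eq:RelIntro}
\|e\|\leq\alpha\|y-p_L(y)\|
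\end{equation}
with a tolerance $\alpha$ which does not decay during the run. Rockafellar
\cite{Rockafellar} used a similar condition with summable tolerances. The
accelerated scheme of Monteiro and Svaiter \cite{MonteiroSvaiter} allows a
constant relative tolerance, but it needs an exactly known
$\varepsilon$-subgradient at the approximate point, and \beqref{eq:RelIntro}
does not supply one.

When $g\equiv0$, condition \beqref{eq:RelIntro} is Polyak's model \cite{Polyak}
of a gradient $\widetilde{f'}$ which satisfies
$\|\widetilde{f'}(y)-f'(y)\|\leq\alpha\|f'(y)\|$. Momentum methods are sensitive
to such errors \cite{LRP}. For strongly convex $f$ with condition number
$\kappa$, acceleration was obtained in \cite{Gannot,Kornilov,VasinEtAl} for
error levels up to the order of $\kappa^{-1/2}$. The best published bound is
$O(\sqrt\kappa+\alpha^2\kappa)$ evaluations per halving of the error, which
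allows $\alpha=O(\kappa^{-1/4})$; see \cite{LongTails,VTG} and also
\cite{Gaucher}. For convex $f$ and $\alpha$ bounded away from $1$, the
corresponding error bound is $O(1/N^2+\alpha^2/N)$ \cite{LongTails}, which
allows $\alpha=O(N^{-1/2})$.

In the opposite direction, Vasin and Gasnikov \cite{VasinGasnikov} proved that a
method whose points stay in the initial point plus the span of the observed
vectors cannot guarantee an error of order smaller than
$N^{-2+(2/\pi)\arcsin\alpha}$. Thus the rate $O(1/N^2)$ is lost when
$\alpha\ln N\to\infty$, and similarly the complexity $O(\sqrt\kappa)$ is lost
when $\alpha\ln\kappa\to\infty$. They left open the gap between the polynomial
sufficient condition and the logarithmic necessary one.

\subsection{Contribution:}
We show that, for randomized methods, the threshold is polylogarithmic. Assume
that $F$ has a minimizer, that $L\geq20L(f')$, and that the error is a fixed
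function of $y$ which satisfies \beqref{eq:RelIntro} with
$\alpha\leq\alpha_0:=2\cdot10^{-12}$. We construct a linear span method which
makes at most $N$ perturbed steps, uses no function values, and returns a point
$x$ such that
\begin{equation*}
\E F(p_L(x))-\min F=O\left(\frac{LR^2}{N^{2-18\alpha^{1/4}}}\right),
\end{equation*}
where $R$ is the initial distance to the optimal set (Theorem \bref{thm:Main}
and Corollary \bref{cor:Rates}). When $g\equiv0$, the same bound holds for
$F(x)$. Under these assumptions we obtain the following.
\begin{enumerate}[(i)]
\item The rate $O(1/N^2)$ holds, with no logarithmic factor, when
$\alpha=O(1/\ln^4N)$.
\item If $F$ has quadratic growth, then $O(\kappa^{1/2+6\alpha^{1/4}})$
evaluations halve the expected squared distance to the optimal set. This is
$O(\sqrt\kappa)$ when $\alpha=O(1/\ln^4\kappa)$ (Corollary \bref{cor:Growth}).
\item For randomized linear span methods and a fixed $\alpha$, the unavoidable
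loss in the exponent $2$ lies between $2\alpha/\pi$ and $18\alpha^{1/4}$
(Corollary \bref{cor:Sharp}). The lower estimate is the one of
\cite{VasinGasnikov}.
\end{enumerate}
Errors given by a fixed function of the point are the model in which the lower
bound of \cite{VasinGasnikov} is proved. Our proof does not cover errors which
react to the history of the run. The constants are poor, so the result should be
read as a statement about complexity and not as a practical recommendation.

Here is an informal description of the method. An accelerated method averages
many gradients. The average can be much shorter than its terms while their
errors add up coherently, so its relative error can be large. We repair such an
average by an \emph{audit}. This is a longer auxiliary run on the function from
which the average, regarded as a linear functional, has been subtracted. The
audit produces another affine lower bound, which is about as useful as the
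original one and whose slope is again known with a small relative error.
Auditing every average would be too expensive. We therefore audit with a small
probability and divide the correction by this probability. The construction is
repeated recursively, and each level loses only a factor close to $1$.

Several ingredients are known. Randomly omitted and reweighted corrections come
from multilevel and unbiased Monte Carlo methods \cite{Giles,RheeGlynn}, and
they have been used to remove the bias of approximate proximal points in
\cite{Asi,RECAPP}. An accelerated outer loop around an inexact inner method
appears in \cite{Catalyst,MonteiroSvaiter}, and our main loop has the standard
form discussed in \cite{Tseng}. Adding a multiple of a quadratic constraint to a
Lyapunov inequality is a usual device in the approach of \cite{LRP}. What we add
is the audit itself, and an inequality (Definition \bref{def:Type}) which is
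reproduced from level to level without any growth of the relative error.

\subsection{Paper layout:}
Section \bref{sec:Scheme} contains the assumptions and the method. Section
\bref{sec:Converge} contains the convergence theorem, the lemmas leading to it,
and its corollaries. Section \bref{sec:Superiorization} discusses
superiorization and some remaining questions. Two elementary lemmas are proved
in the appendix (Section \bref{sec:Appendix}).

\section{Basic assumptions and the formulation of the method}\label{sec:Scheme}

\subsection{Basic assumptions:}
Throughout the paper $H$ is a real Hilbert space. The function $f:H\to\R$ is
convex and has an $L(f')$-Lipschitz gradient, and $g:H\to(-\infty,\infty]$ is
proper, convex and lower semicontinuous. The set $S$ of minimizers of $F:=f+g$
is nonempty, and $F^*$ denotes the minimal value. We fix a positive number
$L\geq20L(f')$ and put $\tau:=1/(2L)$,
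\begin{equation}\label{eq:p_L}
\begin{aligned}
Q_L(x,y)&:=f(y)+\langle f'(y),x-y\rangle+\tfrac L2\|x-y\|^2+g(x),\\
p_L(y)&:=\argmin_{x\in H}Q_L(x,y).
\end{aligned}
\end{equation}
A perturbed point may lie outside the effective domain of $g$. For this reason
we measure progress by the Moreau envelope
\begin{equation}\label{eq:Phi}
\Phi(x):=\min_{w\in H}\Big\{F(w)+\frac1{2\tau}\|w-x\|^2\Big\}.
\end{equation}
It is real valued and satisfies $\Phi\geq F^*$, with equality on $S$. Lemma
\bref{lem:Envelope} in the appendix translates bounds on $\Phi$ into bounds on
$F$.

\subsection{The condition on the error terms:}\label{subsec:Errors}
The method has access only to a map $\tilde p:H\to H$ such that
\begin{equation}\label{eq:Error}
\|\tilde p(y)-p_L(y)\|\leq\alpha\|y-p_L(y)\|,\quad\forall\,y\in H.
\end{equation}
The map $\tilde p$ is fixed before any random choice is made. It is otherwise
arbitrary, and it need not be continuous. We assume that
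$0<\alpha\leq\alpha_0=2\cdot10^{-12}$. Then there is a number $\epsilon$ such
that
\begin{equation}\label{eq:epsilon}
1/\epsilon\in\N,\qquad\epsilon\leq1/100,\qquad\alpha\leq\epsilon^4/5000.
\end{equation}
We fix such a number and define
\begin{equation}\label{eq:Parameters}
n:=\frac{100}{\epsilon^2},\quad q:=(1-10\epsilon)n^2,\quad
\delta:=\frac{100\epsilon}{n^2},\quad
\omega:=\frac{\epsilon}{\ln(1/\epsilon)},\quad
\lambda_j:=\frac{\tau q^j}{32\epsilon^2}\ \ (j\geq0).
\end{equation}

\subsection{The definition of the scheme:}
The method is assembled from \emph{routines}. A routine receives a triple
$(x,y,s)\in H^3$, to be thought of as the current point, a prediction of the
next point, and a reference slope. It returns a point $x^+$ and a vector
$\hat u$. A call to a routine can also be \emph{audited}, at an additional cost,
and the audit returns another vector $\check u$.

Every call has its own finite collection of independent coins, including those
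which would be used if it were audited. Since $\tilde p$ is a fixed map,
$\check u$ is a well-defined random vector whether or not it is ever computed.
All our random variables take finitely many values, so no question of
measurability or integrability arises.\\

\noindent{\bf The basic routine $\cF$.} Put $\bar y:=y+\tau s$, evaluate
$\tilde p(\bar y)$, and let
\begin{equation}\label{eq:Basic}
\hat u=\check u:=L(\bar y-\tilde p(\bar y)),\qquad x^+:=y-\tau(\hat u-s).
\end{equation}

\noindent{\bf Chains.} Let $\cR$ be a routine, $m\in\N$, $t\in(0,1)$ and
$\eta>0$. Put
\begin{equation}\label{eq:Weights}
A_k:=(1-t)^{m-k}\quad(0\leq k\leq m),\qquad\sigma:=\sum_{k=1}^mA_k,
\end{equation}
so that $t\sigma=1-A_0$. The \emph{chain of $\cR$ with parameters $(m,t,\eta)$}
is the following routine. Put $z:=x+(y-x)/(t\sigma)$, $x_0:=x$ and $h_0:=0$. For
$k=1,\ldots,m$ let
\begin{equation}\label{eq:Chain}
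b_k:=(1-t)h_{k-1},\qquad y_k:=(1-t)x_{k-1}+tz-\eta b_k,
\end{equation}
call $\cR$ on $(x_{k-1},y_k,s)$ to obtain $x_k$ and $\hat u_k$, and put
$h_k:=b_k+\hat u_k-s$. Return
\begin{equation*}
x^+:=x_m,\qquad\hat u:=\frac1\sigma\sum_{k=1}^mA_k\hat u_k.
\end{equation*}
To audit the chain, audit its $m$ calls and return
$\check u:=\sigma^{-1}\sum_{k=1}^mA_k\check u_k$.

Given $\sigma>1$, the \emph{$\sigma$-chain with gain $\eta$} is the chain in
which $m=\lceil2\sigma\rceil$ and $t$ is chosen so that \beqref{eq:Weights}
holds. By Lemma \bref{lem:SigmaChain}, this $t$ exists and
\begin{equation}\label{eq:tsigma}
1/2\leq t\sigma\leq1.
\end{equation}

\noindent{\bf The routines $\cR_j$.} Let $\cR_0$ be the $(1/(4\epsilon))$-chain
of $\cF$ with gain $\tau/2$. Suppose that $\cR_j$ has been defined, and put
$\eta_j:=(1-4\epsilon)\lambda_j$. We use two chains of $\cR_j$.
\begin{itemize}
\item The \emph{primary chain} has parameters $(n,4\epsilon/n,\eta_j)$. We
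denote its number $\sigma$ by $\sigma_1$ and put $\rho:=1-\sigma_1/q$.
\item The \emph{control chain} is the $\sigma_2$-chain with gain $\eta_j$, where
$\sigma_2:=q/(2\epsilon)$.
\end{itemize}
Consider an input $(x,y,s)$ of $\cR_{j+1}$. Let $x^+_1,\hat u_1,\check u_1$ come
from a call of the primary chain on $(x,y,s)$. Let $x_2^+,\hat u_2$ come from a
call of the control chain on
\begin{equation}\label{eq:ControlInput}
\Big(x,\ x+\frac{y-x}{2\epsilon},\ \check u_1\Big).
\end{equation}
Let $\chi$ be a new coin, equal to $1$ with probability $\delta$ and to $0$
otherwise. Define
\begin{equation}\label{eq:Audit}
\zeta:=\hat u_2-\check u_1,\qquad x^+:=x_1^+,\qquad
\hat u:=\hat u_1+\frac{\chi}{\delta}\rho\zeta,\qquad
\check u:=\check u_1+\rho\zeta.
\end{equation}
The primary chain is always run. Its audit and the control chain are carried out
only if $\chi=1$ or if the present call is itself audited.\\

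\noindent{\bf The main loop.}

\noindent{\bf Input:} $x_0\in H$ and an integer $N\geq72$.

\noindent{\bf Step 0 (initialization):} Put $M:=(N/72)^{1/(1+4\omega)}$,
$z_0:=x_0$, $T_0:=0$.

\noindent{\bf Step $k$, $k\geq1$:} If $\lambda_0>\epsilon^2T_{k-1}^2$, then
select $\cF$ and put $\lambda:=\tau$. Otherwise select $\cR_j$, where $j$ is the
largest index with $\lambda_j\leq\epsilon^2T_{k-1}^2$, and put
$\lambda:=\lambda_j$. Let
\begin{equation}\label{eq:MainLoop}
\begin{gathered}
T_k:=T_{k-1}+\sqrt\lambda/3,\qquad a_k:=T_k^2-T_{k-1}^2,\qquad
t_k:=a_k/T_k^2,\\
y_k:=(1-t_k)x_{k-1}+t_kz_{k-1}.
\end{gathered}
\end{equation}
Call the selected routine on $(x_{k-1},y_k,0)$ to obtain $x_k$ and $\hat u$, and
put $z_k:=z_{k-1}-a_k\hat u$. If $T_k\geq M\sqrt\tau$, then stop and return
$x_k$.\\

The number of evaluations of $\tilde p$ in the main loop depends on the coins,
but not on $F$, $\tilde p$ or $x_0$. The \emph{method} tosses the coins first,
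tosses all of them again as long as this number exceeds $N$, and then runs the
main loop.

\begin{remark}\label{rem:Span}
Every point produced by the method belongs to $x_0$ plus the linear span of the
vectors $\bar y-\tilde p(\bar y)$ observed earlier. Since the coins are tossed
first, it is known at the beginning of each call whether it will be audited.
Hence all the averages can be accumulated during the run, and it suffices to
store a bounded number of vectors per level of the recursion.
\end{remark}

\section{The convergence theorem}\label{sec:Converge}

The theorem rests on four lemmas. Three of them show that our routines satisfy
one and the same inequality, and the fourth counts the evaluations. The analysis
uses two more constants,
\begin{equation}\label{eq:KPi}
K:=5n^3/\epsilon^2,\qquad\Pi:=5n^2/\epsilon.
\end{equation}
By \beqref{eq:epsilon} and \beqref{eq:Parameters} we have $n\geq10^6$ and
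$K\alpha^2\leq1/5$. A \emph{minorant} is a continuous affine function
$\ell\leq\Phi$. For a minorant $\ell$ we write
$D(x,\ell):=\Phi(x)-\ell(x)\geq0$.

\begin{defin}\label{def:Type}
Let $\theta\in(0,1]$ and $\lambda,B>0$. A routine has type $(\theta,\lambda,B)$
if for every input $(x,y,s)$ there exist a vector $u$ and a minorant $\ell$,
both functions of the coins of the call, with the following properties. Let $v$
be the slope of $\ell$, and put
\begin{equation*}
\begin{gathered}
e:=u-v,\qquad d:=x^+-y,\qquad P:=\|u\|^2-K\|e\|^2,\\
\cE:=D(x^+,\ell)-(1-\theta)D(x,\ell)+\langle u-s,d\rangle.
\end{gathered}
\end{equation*}
Then $\E(\hat u-u)=\E(\check u-u)=0$ and
\begin{equation}\label{eq:Type}
\E\Big[\cE+\frac{\theta}{8\lambda}\|d\|^2
+\lambda\Big(\frac12\|\hat u-s\|^2+15\|\hat u-u\|^2+\Pi\|\check u-u\|^2\Big)\Big]
\leq B\,\E P.
\end{equation}
\end{defin}

\begin{remark}\label{rem:Type}
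The vector $u$ will be a weighted average of perturbed steps, most of which are
never computed. The vectors $\hat u$ and $\check u$ are a cheap and an expensive
estimate of it. The quantity $P$ records the relative error of $u$ with respect
to the true slope $v$.

We will use two simple facts. First, since $D\geq0$, a routine of type
$(\theta,\lambda,B)$ also has type $(\theta',\lambda,B)$ for every
$\theta'\in(0,\theta]$. Second, if $0<t\leq\theta$ and $y=(1-t)x+tz$, then
$\ell(x^+)=(1-t)\ell(x)+t\ell(z)+\langle v,d\rangle$, and therefore
\begin{equation}\label{eq:Excess}
\cE\geq\Phi(x^+)-(1-t)\Phi(x)-t\ell(z)+\langle e-s,d\rangle,
\end{equation}
with equality when $t=\theta$.
\end{remark}

\begin{lem}\label{lem:Basic}
The routine $\cF$ has type $(1,\tau,\tau/8)$.
\end{lem}

\begin{proof}
Let $p:=p_L(\bar y)$, $v:=L(\bar y-p)$ and $u:=\hat u=\check u$. Then
$\|e\|\leq\alpha\|v\|$ by \beqref{eq:Error}. By Lemma
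\bref{lem:Envelope}(a),
$F(w)\geq F(p)+\langle v,w-p\rangle-(\tau/20)\|v\|^2$ for all $w\in H$.
Substituting this in \beqref{eq:Phi} shows that
\begin{equation*}
\ell(w):=F(p)+\langle v,w-p\rangle-\frac\tau{20}\|v\|^2-\frac\tau2\|v\|^2
\end{equation*}
is a minorant. Since $p=\bar y-2\tau v$ and $x^+=\bar y-\tau u$, we have
$x^+-p=\tau(v-e)$. Thus $\Phi(x^+)\leq F(p)+(\tau/2)\|v-e\|^2$, and so
\begin{equation*}
D(x^+,\ell)\leq\frac\tau2\|e\|^2+\frac\tau{20}\|v\|^2\leq\frac\tau{16}\|v\|^2.
\end{equation*}
On the other hand, $P\geq((1-\alpha)^2-K\alpha^2)\|v\|^2\geq\|v\|^2/2$. Hence
$D(x^+,\ell)\leq(\tau/8)P$. Since $d=-\tau(u-s)$, the remaining terms on the
left-hand side of \beqref{eq:Type} add up to $-(3\tau/8)\|u-s\|^2\leq0$.
\end{proof}

The next lemma expresses the acceleration. A chain multiplies $\lambda$ by about
$\sigma^2$, but it multiplies $B$ only by $\sigma$.

\begin{lem}\label{lem:Chain}
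Let $\cR$ have type $(\theta,\lambda,B)$, and suppose that
\begin{equation}\label{eq:ChainConditions}
B\leq\lambda/8,\qquad t\leq\theta/8,\qquad KBt\geq2\lambda.
\end{equation}
Put $\eta:=\lambda-4B$. Then, for every $m\in\N$, the chain of $\cR$ with
parameters $(m,t,\eta)$ has type $(t\sigma,\eta\sigma^2,\sigma B)$.
\end{lem}

\begin{proof}
We attach the index $k$ to the quantities of Definition \bref{def:Type} which
belong to the $k$-th call. The input of this call is determined by the coins of
the earlier calls, so the definition applies conditionally on these coins. All
the sums below are over $k=1,\ldots,m$. Define
\begin{equation*}
u:=\frac1\sigma\sum A_ku_k,\qquad\ell:=\frac1\sigma\sum A_k\ell_k.
\end{equation*}
Then $\ell$ is a minorant and $e=\sigma^{-1}\sum A_ke_k$.\\

\noindent{\bf Step 1:} The vectors $\hat u_k-u_k$ are martingale differences,
and so are the vectors $\check u_k-u_k$. Hence $\E(\hat u-u)=\E(\check u-u)=0$.
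By orthogonality and the inequality $A_k^2\leq A_k$,
\begin{equation}\label{eq:ChainNoise}
\begin{aligned}
\sigma^2\,\E\|\hat u-u\|^2&\leq\sum A_k\E\|\hat u_k-u_k\|^2,\\
\sigma^2\,\E\|\check u-u\|^2&\leq\sum A_k\E\|\check u_k-u_k\|^2.
\end{aligned}
\end{equation}

\noindent{\bf Step 2:} The decomposition of a second moment into a squared mean
and a variance gives
\begin{equation*}
\sum A_kP_k=\sigma P+\sum A_k\|u_k-u\|^2-K\sum A_k\|e_k-e\|^2.
\end{equation*}
Moreover,
\begin{equation*}
\sum A_k\|u_k-u\|^2\leq\sum A_k\|u_k-s\|^2
\leq2\sum A_k\big(\|\hat u_k-s\|^2+\|\hat u_k-u_k\|^2\big).
\end{equation*}
By \beqref{eq:ChainConditions} we have $\lambda/2\leq\eta\leq\lambda$, and hence
\begin{equation*}
\frac\lambda2-2B=\frac\eta2,\qquad15\lambda-2B\geq15\eta,\qquad
\frac\theta{8\lambda}\geq\frac t{2\eta},\qquad KB\geq\frac{2\eta}t.
\end{equation*}
We multiply \beqref{eq:Type} for the $k$-th call by $A_k$ and sum over $k$. The
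above relations and \beqref{eq:ChainNoise} yield
\begin{multline}\label{eq:ChainSum}
\E\sum A_k\Big[\cE_k+\frac\eta2\|\hat u_k-s\|^2+\frac t{2\eta}\|d_k\|^2
+\frac{2\eta}t\|e_k-e\|^2\Big]\\
+\eta\sigma^2\,\E\big[15\|\hat u-u\|^2+\Pi\|\check u-u\|^2\big]
\leq\sigma B\,\E P.
\end{multline}

\noindent{\bf Step 3:} Put $r_k:=d_k-\eta b_k$. By \beqref{eq:Chain},
$x_k=(1-t)x_{k-1}+tz+r_k$. Since $y=A_0x+t\sigma z$, it follows that
$d=\sum A_kr_k$. Apply \beqref{eq:Excess} to the $k$-th call, with
$z-(\eta/t)b_k$ in place of $z$. Since $v_k=u_k-e_k$, this gives
\begin{equation*}
\cE_k\geq\Phi(x_k)-(1-t)\Phi(x_{k-1})-t\ell_k(z)
+\langle e_k-s,r_k\rangle+\eta\langle u_k-s,b_k\rangle.
\end{equation*}
Multiply by $A_k$ and sum. The values of $\Phi$ telescope because
$(1-t)A_k=A_{k-1}$. By the case of equality in \beqref{eq:Excess}, applied to
the whole chain with the parameter $t\sigma$, we obtain
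\begin{equation}\label{eq:ChainExcess}
\sum A_k\cE_k\geq\cE+\sum A_k\langle e_k-e,r_k\rangle
+\eta\sum A_k\langle u_k-s,b_k\rangle.
\end{equation}

\noindent{\bf Step 4:} The vector $b_k$ is determined before the $k$-th call.
Therefore
\begin{equation*}
\E\langle u_k-s,b_k\rangle=\E\langle\hat u_k-s,b_k\rangle
=\tfrac12\E\big[\|h_k\|^2-\|b_k\|^2-\|\hat u_k-s\|^2\big].
\end{equation*}
We also have $h_0=0$, $h_m=\sigma(\hat u-s)$, and
\begin{equation*}
A_{k-1}\|h_{k-1}\|^2=\frac{A_k\|b_k\|^2}{1-t}\geq(1+t)A_k\|b_k\|^2.
\end{equation*}
Thus \beqref{eq:ChainExcess} implies that
\begin{multline}\label{eq:ChainEnergy}
\E\sum A_k\Big[\cE_k+\frac\eta2\|\hat u_k-s\|^2\Big]\\
\geq\E\Big[\cE+\frac{\eta\sigma^2}2\|\hat u-s\|^2
+\sum A_k\Big(\frac t{2\eta}\|\eta b_k\|^2+\langle e_k-e,r_k\rangle\Big)\Big].
\end{multline}
Finally, $\|d_k\|^2+\|\eta b_k\|^2\geq\|r_k\|^2/2$, and so Young's inequality
gives
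\begin{equation*}
\frac t{2\eta}\big(\|d_k\|^2+\|\eta b_k\|^2\big)+\langle e_k-e,r_k\rangle
+\frac{2\eta}t\|e_k-e\|^2\geq\frac t{8\eta}\|r_k\|^2.
\end{equation*}
By convexity, $\sum A_k\|r_k\|^2\geq\|d\|^2/\sigma$. Substituting
\beqref{eq:ChainEnergy} and the last two inequalities in \beqref{eq:ChainSum},
we obtain \beqref{eq:Type} with the parameters
$(t\sigma,\eta\sigma^2,\sigma B)$.
\end{proof}

Chaining decreases the ratio $B/\lambda$, so by itself it would eventually
violate the last condition in \beqref{eq:ChainConditions}. The following lemma
shows that the audit restores this ratio.

\begin{lem}\label{lem:Audit}
For every $j\geq0$ the routine $\cR_j$ has type
$(\epsilon,\lambda_j,\epsilon\lambda_j)$.
\end{lem}

\begin{proof}
In $\cR_0$ we have $\sigma=1/(4\epsilon)$, so
$2\epsilon\leq t\leq4\epsilon$ by \beqref{eq:tsigma}. Hence
\beqref{eq:ChainConditions} holds for the type $(1,\tau,\tau/8)$. Lemmas
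\bref{lem:Basic} and \bref{lem:Chain} show that $\cR_0$ has type
$(t\sigma,\lambda_0,\epsilon\lambda_0)$, and $t\sigma\geq\epsilon$. This proves
the claim for $j=0$. Assume it for some $j$, and write
$\Lambda:=\lambda_{j+1}=q\lambda_j$.\\

\noindent{\bf Step 1:} We find the types of the two chains. In the primary chain
$t=4\epsilon/n$. In the control chain $\epsilon/q\leq t\leq2\epsilon/q$, by
\beqref{eq:tsigma}. In both cases $t\leq\epsilon/8$ and $K\epsilon t\geq2$, so
Lemma \bref{lem:Chain} applies. The inequality $(1-t)^n\leq1-nt+(nt)^2/2$ gives
$(1-2\epsilon)n\leq\sigma_1\leq n$. Consequently
$(4\epsilon/n)\sigma_1\geq2\epsilon$ and
\begin{equation}\label{eq:rho}
0.98/n\leq1-\rho\leq1.12/n.
\end{equation}
Put
\begin{equation*}
\gamma:=\frac{\eta_j\sigma_1^2}\Lambda,\qquad
G:=\frac{2\epsilon\rho\,\eta_j\sigma_2^2}\Lambda
=\frac{\rho(1-4\epsilon)q}{2\epsilon}.
\end{equation*}
By Lemma \bref{lem:Chain} and Remark \bref{rem:Type}, the primary chain and the
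control chain have the types
\begin{equation}\label{eq:TwoTypes}
\big(2\epsilon,\ \gamma\Lambda,\ (1-\rho)\epsilon\Lambda\big)
\qquad\textnormal{and}\qquad
\Big(\frac12,\ \frac{G\Lambda}{2\epsilon\rho},\ \frac\Lambda2\Big),
\end{equation}
respectively. Since
$(1-8\epsilon)/(1-10\epsilon)\leq\gamma\leq1/(1-10\epsilon)$ and
$\epsilon\leq1/100$, we have
\begin{equation}\label{eq:gammaG}
1+\epsilon\leq\gamma\leq10/9,\qquad0.4\,n^2/\epsilon\leq G\leq0.5\,n^2/\epsilon.
\end{equation}

From now on the indices $1$ and $2$ refer to the quantities of Definition
\bref{def:Type} for the primary chain and for the control chain, with the types
\beqref{eq:TwoTypes}. For the control chain the definition is applied
conditionally on all the coins of the primary chain. Define
\begin{equation*}
u:=(1-\rho)u_1+\rho u_2,\qquad\ell:=(1-\rho)\ell_1+\rho\ell_2.
\end{equation*}
Then $\ell$ is a minorant, $e=(1-\rho)e_1+\rho e_2$, and $d=d_1$.\\

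\noindent{\bf Step 2:} We estimate the sampling errors. Put
$\xi_1:=\hat u_1-u_1$, $\xi_2:=\hat u_2-u_2$ and $\nu:=\check u_1-u_1$. By
\beqref{eq:Audit},
\begin{equation*}
\check u-u=(1-\rho)\nu+\rho\xi_2,\qquad
\hat u-u=(\xi_1-\rho\nu)+\rho\xi_2+\rho\Big(\frac\chi\delta-1\Big)\zeta.
\end{equation*}
The vectors $\xi_1$ and $\nu$ have mean zero. The vector $\xi_2$ has mean zero
given the coins of the primary chain. The coin $\chi$ is independent of the
coins of both chains, and $\zeta$ is a function of the latter. Hence
$\E(\hat u-u)=\E(\check u-u)=0$, and in each of the two formulas the displayed
summands are orthogonal in mean square. It follows that
\begin{align*}
\E\|\check u-u\|^2&\leq\E\big[(1-\rho)^2\|\nu\|^2+\|\xi_2\|^2\big],\\
\E\|\hat u-u\|^2&\leq\E\big[(1+\epsilon)\|\xi_1\|^2+(2/\epsilon)\|\nu\|^2
+\|\xi_2\|^2+\|\zeta\|^2/\delta\big],\\
\E\|\hat u-s\|^2&=\E\big[\|\hat u_1-s\|^2+2\rho\langle\hat u_1-s,\zeta\rangle
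+\rho^2\|\zeta\|^2/\delta\big]\\
&\leq\E\big[(1+\epsilon)\|\hat u_1-s\|^2+2\|\zeta\|^2/\delta\big],
\end{align*}
where the last line uses $\delta\leq\epsilon$. By \beqref{eq:rho},
$(1-\rho)^2\Pi\leq7/\epsilon$. Therefore
\begin{multline}\label{eq:Needed}
\E\Big[\frac12\|\hat u-s\|^2+15\|\hat u-u\|^2+\Pi\|\check u-u\|^2\Big]\\
\leq\E\Big[(1+\epsilon)\Big(\frac12\|\hat u_1-s\|^2+15\|\xi_1\|^2\Big)
+\frac{16}\delta\|\zeta\|^2+(15+\Pi)\|\xi_2\|^2+\frac{37}\epsilon\|\nu\|^2\Big].
\end{multline}

\noindent{\bf Step 3:} We show that the control chain pays for the replacement
of $\ell_1$ by $\ell$. Put
\begin{equation*}
z:=x+(y-x)/\epsilon,\qquad\psi:=\ell_2-\ell_1,\qquad\Delta:=D(x,\ell_1)\geq0.
\end{equation*}
Then $y=(1-\epsilon)x+\epsilon z$, and the prediction in
\beqref{eq:ControlInput} is $(x+z)/2$. Since $\psi$ is affine with slope
$v_2-v_1$,
\begin{align*}
\psi(x^+)&=(1-\epsilon)\psi(x)+\epsilon\psi(z)+\langle v_2-v_1,d\rangle,\\
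\psi(x_2^+)&=\tfrac12\psi(x)+\tfrac12\psi(z)+\langle v_2-v_1,d_2\rangle.
\end{align*}
The quantity $\cE$ is formed with $\theta=\epsilon$ and $\ell=\ell_1+\rho\psi$,
while $\cE_1$ is formed with $\theta=2\epsilon$ and $\ell_1$. So the first
identity gives
\begin{equation*}
\cE=\cE_1-\epsilon\Delta-\epsilon\rho\,\psi(z)+\rho\langle e_2-e_1,d\rangle.
\end{equation*}
Because $\ell_1$ is a minorant, $D(x_2^+,\ell_2)\geq-\psi(x_2^+)$. In addition,
$D(x,\ell_2)=\Delta-\psi(x)$, and the reference slope of the control chain is
$\check u_1=u_1+\nu$. So the second identity gives
\begin{equation*}
\cE_2\geq-\tfrac12\big(\Delta+\psi(z)\big)+\langle e_2-e_1-\nu,d_2\rangle.
\end{equation*}
We eliminate $\psi(z)$ and drop the term $-\epsilon(1-\rho)\Delta\leq0$. The
result is
\begin{equation*}
\cE\leq\cE_1+2\epsilon\rho\,\cE_2+\rho\langle e_2-e_1,d\rangle
-\langle e_2-e_1-\nu,2\epsilon\rho d_2\rangle.
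\end{equation*}
By Young's inequality,
\begin{multline}\label{eq:Replace}
\cE\leq\cE_1+2\epsilon\rho\,\cE_2+\frac\epsilon{16\Lambda}\|d\|^2
+\frac{\|2\epsilon\rho d_2\|^2}{16G\Lambda}\\
+\Lambda\Big(\frac4\epsilon+8G\Big)\|e_2-e_1\|^2+8G\Lambda\|\nu\|^2.
\end{multline}

\noindent{\bf Step 4:} Add \beqref{eq:Type} for the primary chain to
$2\epsilon\rho$ times \beqref{eq:Type} for the control chain. After discarding
the nonnegative term which contains the audit of the control chain, we obtain
\begin{multline}\label{eq:Added}
\E\Big[\cE_1+2\epsilon\rho\,\cE_2+\frac\epsilon{4\gamma\Lambda}\|d\|^2
+\frac{\|2\epsilon\rho d_2\|^2}{16G\Lambda}+\Lambda X\Big]\\
\leq\epsilon\Lambda\,\E\big[(1-\rho)P_1+\rho P_2\big],
\end{multline}
where
\begin{equation*}
X:=\gamma\Big(\frac12\|\hat u_1-s\|^2+15\|\xi_1\|^2+\Pi\|\nu\|^2\Big)
+G\Big(\frac12\|\zeta\|^2+15\|\xi_2\|^2\Big).
\end{equation*}
The weights of $P_1$ and $P_2$ are the same as the weights in the definition of
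$u$ and $\ell$. This is the reason for the choice of $\rho$ and $\sigma_2$, and
it implies that
\begin{equation*}
(1-\rho)P_1+\rho P_2=P+\rho(1-\rho)\big(\|u_2-u_1\|^2-K\|e_2-e_1\|^2\big).
\end{equation*}
Since $u_2-u_1=\zeta-\xi_2+\nu$, we have
\begin{equation*}
\epsilon\rho(1-\rho)\|u_2-u_1\|^2\leq\|\zeta\|^2+\|\xi_2\|^2+\|\nu\|^2.
\end{equation*}
By \beqref{eq:KPi}, \beqref{eq:rho} and \beqref{eq:gammaG},
\begin{equation*}
\epsilon K\rho(1-\rho)\geq\frac{4.8\,n^2}\epsilon\geq\frac4\epsilon+8G,
\qquad\frac1{4\gamma}-\frac1{16}\geq\frac18.
\end{equation*}
Hence \beqref{eq:Replace} and \beqref{eq:Added} give
\begin{equation}\label{eq:Available}
\E\Big[\cE+\frac\epsilon{8\Lambda}\|d\|^2
+\Lambda\big(X-\|\zeta\|^2-\|\xi_2\|^2-(8G+1)\|\nu\|^2\big)\Big]
\leq\epsilon\Lambda\,\E P.
\end{equation}
It remains to compare the coefficients in \beqref{eq:Available} with those on
the right-hand side of \beqref{eq:Needed}. We have $\gamma\geq1+\epsilon$ and
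$16/\delta=0.16\,n^2/\epsilon$. By \beqref{eq:gammaG},
\begin{equation*}
\frac G2-1\geq\frac{16}\delta,\qquad15G-1\geq15+\Pi,\qquad
\gamma\Pi-8G-1\geq\frac{37}\epsilon.
\end{equation*}
Thus \beqref{eq:Type} holds with the parameters
$(\epsilon,\Lambda,\epsilon\Lambda)$.
\end{proof}

\begin{lem}\label{lem:Cost}
Let $c_j$ be the expected number of evaluations of $\tilde p$ needed to compute
$x^+$ and $\hat u$ in a call of $\cR_j$. Then
$c_j\leq6e^{8\epsilon j}\sqrt{\lambda_j/\tau}$.
\end{lem}

\begin{proof}
Let $c'_j$ be the expected cost of an audit of a call of $\cR_j$. We charge
every audit in full, even if parts of it have already been computed; this can
only increase the count. We have $c_0=\lceil1/(2\epsilon)\rceil\leq1/\epsilon$
and $c_0'=0$. The control chain makes
$\lceil q/\epsilon\rceil\leq n^2/\epsilon$ calls, and the coin $\chi$ is
independent of the other coins. Hence
\begin{equation*}
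c'_{j+1}\leq nc'_j+(n^2/\epsilon)c_j,\qquad c_{j+1}\leq nc_j+\delta c'_{j+1}.
\end{equation*}
Put $c_j'':=(\delta/\epsilon)c_j'$. Since $\delta n^2/\epsilon=\epsilon^2n$,
these inequalities imply that
\begin{equation*}
c''_{j+1}\leq n(c_j''+\epsilon c_j),\qquad
c_{j+1}\leq n\big((1+\epsilon^2)c_j+\epsilon c_j''\big).
\end{equation*}
Adding them gives $c_{j+1}+c_{j+1}''\leq ne^{2\epsilon}(c_j+c_j'')$. Therefore
$c_j\leq(ne^{2\epsilon})^j/\epsilon$. The assertion follows because
$n=(1-10\epsilon)^{-1/2}\sqrt q\leq e^{6\epsilon}\sqrt q$ and
$1/\epsilon\leq6\sqrt{\lambda_0/\tau}$.
\end{proof}

\begin{thm}\label{thm:Main}
Assume the setting of Section \bref{sec:Scheme}. In particular, $F$ has a
minimizer, $L\geq20L(f')$, $\tilde p$ is a fixed map satisfying
\beqref{eq:Error}, and $\epsilon$ satisfies \beqref{eq:epsilon}. Let $x_0\in H$,
$R:=\dist(x_0,S)$ and $N\geq72$. Then the method evaluates $\tilde p$ at most
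$N$ times, and its output $x$ satisfies
\begin{equation}\label{eq:MainBound}
\E F(p_L(x))-F^*\leq\E\Phi(x)-F^*\leq\frac{11000\,LR^2}{N^{2-9\omega}},
\qquad\omega=\frac\epsilon{\ln(1/\epsilon)}.
\end{equation}
If $g\equiv0$, then $\E F(x)-F^*$ is at most twice the right-hand side.
\end{thm}

\begin{proof}
By Lemma \bref{lem:Envelope}(b),(c), it suffices to prove the second inequality
in \beqref{eq:MainBound}. In the first three steps the coins are tossed only
once, with no restriction on the number of evaluations. Let $x^*$ be the point
of $S$ nearest to $x_0$, and put
\begin{equation*}
V_k:=T_k^2(\Phi(x_k)-F^*)+\tfrac12\|z_k-x^*\|^2.
\end{equation*}
The numbers $T_k$, the selected routines and the number of iterations are not
random.\\

\noindent{\bf Step 1:} Consider iteration $k$, and condition on the coins of the
earlier iterations. By Lemmas \bref{lem:Basic} and \bref{lem:Audit}, the
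selected routine has a type $(\theta,\lambda,B)$ with $\theta\geq\epsilon$ and
$\epsilon\lambda\leq B\leq\lambda/8$. From \beqref{eq:MainLoop},
\begin{equation}\label{eq:a_k}
a_k\leq\tfrac23T_k\sqrt\lambda.
\end{equation}
We have $t_k\leq\theta$. Indeed, $\theta=1$ for $\cF$, and for the other
routines $\sqrt\lambda\leq\epsilon T_k$. Write $w:=z_{k-1}-x^*$. Since $\ell$ is
a minorant, $\ell(z_{k-1})\leq F^*+\langle u-e,w\rangle$. Thus
\beqref{eq:Excess} with $s=0$ gives
\begin{equation*}
\Phi(x_k)-F^*-(1-t_k)(\Phi(x_{k-1})-F^*)
\leq\cE+t_k\langle u,w\rangle-t_k\langle e,w\rangle-\langle e,d\rangle.
\end{equation*}
Since $KB/2\geq2\lambda/\theta$ and $B\leq\lambda/8$, we have
\begin{gather*}
-\langle e,d\rangle\leq\frac\theta{8\lambda}\|d\|^2+\frac{KB}2\|e\|^2,\qquad
-t_k\langle e,w\rangle\leq\frac{KB}2\|e\|^2+\frac{t_k^2}{2KB}\|w\|^2,\\
B\|u\|^2\leq\frac\lambda4\|\hat u\|^2+\frac\lambda4\|\hat u-u\|^2.
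\end{gather*}
Together with \beqref{eq:Type} and $\E u=\E\hat u$, these inequalities yield
\begin{equation*}
\E\Phi(x_k)-F^*-(1-t_k)(\Phi(x_{k-1})-F^*)
\leq\E\Big[t_k\langle\hat u,w\rangle-\frac\lambda4\|\hat u\|^2\Big]
+\frac{t_k^2}{2KB}\|w\|^2.
\end{equation*}
Multiply by $T_k^2$ and add the expectation of
\begin{equation*}
\tfrac12\|z_k-x^*\|^2=\tfrac12\|w\|^2-a_k\langle\hat u,w\rangle
+\tfrac12a_k^2\|\hat u\|^2.
\end{equation*}
By \beqref{eq:a_k} we have $a_k^2/2\leq T_k^2\lambda/4$ and
$T_k^2t_k^2\leq\lambda$. Since $\Phi\geq F^*$, we conclude that
\begin{equation}\label{eq:Vk}
\E V_k\leq\Big(1+\frac1{K\epsilon}\Big)\E V_{k-1}.
\end{equation}

\noindent{\bf Step 2:} If $\cR_j$ is ever selected, then
$\lambda_j\leq\epsilon^2M^2\tau$, and so $q^j\leq M^2$. Because
$q\geq\epsilon^{-4}$, this implies that
\begin{equation*}
j\leq J:=\frac{\ln M}{2\ln(1/\epsilon)},\qquad\textnormal{where}\quad
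e^{\epsilon J}=M^{\omega/2}.
\end{equation*}
The routine $\cR_j$ is selected only while $T_{k-1}<n\sqrt{\lambda_j}/\epsilon$,
hence at most $3n/\epsilon+1$ times. The routine $\cF$ is selected only while
$T_{k-1}<\sqrt{\lambda_0}/\epsilon$, hence at most $\epsilon^{-2}$ times. So
there are at most $(J+2)4n/\epsilon$ iterations. Since
$4n/(K\epsilon^2)\leq\epsilon$ and $V_0=R^2/2$, inequality \beqref{eq:Vk} shows
that $\E V_k\leq e^{\epsilon(J+2)}R^2/2$ at the last iteration. At that
iteration $T_k^2\geq M^2/(2L)$. Therefore
\begin{equation}\label{eq:Unconditioned}
\E\Phi(x)-F^*\leq e^{2\epsilon}LR^2M^{-2+\omega/2}.
\end{equation}

\noindent{\bf Step 3:} By Lemma \bref{lem:Cost}, the expected number of
evaluations in iteration $k$ is at most
\begin{equation*}
6e^{8\epsilon J}\sqrt{\lambda/\tau}=18M^{4\omega}(T_k-T_{k-1})/\sqrt\tau.
\end{equation*}
This bound is also valid when $\cF$ is selected. The last value of $T_k$ is at
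most $2M\sqrt\tau$. Hence the expected total number of evaluations is at most
$36M^{1+4\omega}=N/2$.\\

\noindent{\bf Step 4:} By Markov's inequality, at most $N$ evaluations are
needed with probability at least $1/2$. The method conditions on this event.
Since $\Phi(x)-F^*\geq0$, the conditioning at most doubles the bound
\beqref{eq:Unconditioned}. Finally, $(2-\omega/2)/(1+4\omega)\geq2-9\omega$ and
$2e^{2\epsilon}\cdot72^2\leq11000$. This proves \beqref{eq:MainBound}.
\end{proof}

\begin{cor}\label{cor:Rates}
In the setting of Theorem \bref{thm:Main}, choose
$1/\epsilon:=\lfloor(5000\alpha)^{-1/4}\rfloor$. Then
\begin{equation}\label{eq:Rate}
\E F(p_L(x))-F^*\leq\E\Phi(x)-F^*\leq\frac{11000\,LR^2}{N^{2-18\alpha^{1/4}}}.
\end{equation}
If $\alpha\leq\min\{\alpha_0,(18\ln N)^{-4}\}$, then the right-hand side is at
most $30000\,LR^2/N^2$.
\end{cor}

\begin{proof}
Since $\alpha\leq\alpha_0$, this choice satisfies \beqref{eq:epsilon}, and
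$\epsilon\leq1.01(5000\alpha)^{1/4}\leq9\alpha^{1/4}$. Hence
$9\omega\leq9\epsilon/\ln100\leq18\alpha^{1/4}$. Under the additional assumption
we have $N^{18\alpha^{1/4}}\leq e$.
\end{proof}

\begin{cor}\label{cor:Growth}
In the setting of Corollary \bref{cor:Rates}, suppose that for some known
$\mu\in(0,L]$,
\begin{equation}\label{eq:Growth}
F(w)-F^*\geq\frac\mu2\dist(w,S)^2,\quad\forall\,w\in H.
\end{equation}
Put $\kappa:=L/\mu$. Then for every $i\in\N$ one can compute a random point $x$
with $\E\,\dist(x,S)^2\leq2^{-i}R^2$, using at most
$Ci\,\kappa^{1/2+6\alpha^{1/4}}$ evaluations of $\tilde p$, where $C$ is an
absolute constant.
\end{cor}

\begin{proof}
Put $\beta:=18\alpha^{1/4}\leq0.03$ and
$N:=\lceil(88000\kappa)^{1/(2-\beta)}\rceil$. By \beqref{eq:Rate} and Lemma
\bref{lem:Envelope}(d), one run of the method gives
$\E\,\dist(x,S)^2\leq R^2/2$. Run it $i$ times, each time from the previous
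output and with new coins. It remains to note that
$1/(2-\beta)\leq1/2+\beta/3$.
\end{proof}

We now compare the theorem with the known lower bound. Let $g\equiv0$. Then
\beqref{eq:Error} says precisely that $\widetilde{f'}(y):=L(y-\tilde p(y))$
satisfies $\|\widetilde{f'}(y)-f'(y)\|\leq\alpha\|f'(y)\|$. A \emph{randomized
linear span method} is one in which every query point, and the output, belong to
$x_0$ plus the span of the values of $\widetilde{f'}$ obtained earlier. Let
$\mathcal W(N,\alpha)$ be the infimum, over such methods with at most $N$
evaluations, of the worst-case value of $(\E f(x)-F^*)/(L(f')R^2)$. The worst
case is taken over $H$, $f$, $x_0\notin S$ and the fixed map $\widetilde{f'}$,
and the Lipschitz constant $L(f')>0$ is given to the method.

\begin{cor}\label{cor:Sharp}
For all $N\geq72$ and $0<\alpha\leq\alpha_0$,
\begin{equation*}
\frac1{162}\,N^{2\alpha/\pi}\ \leq\ N^2\,\mathcal W(N,\alpha)\ \leq\
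440000\,N^{18\alpha^{1/4}}.
\end{equation*}
In particular, for a sequence $\alpha_N\in(0,\alpha_0]$, the numbers
$N^2\,\mathcal W(N,\alpha_N)$ are bounded if $\alpha_N=O(1/\ln^4N)$, and they
tend to infinity if $\alpha_N\ln N\to\infty$.
\end{cor}

\begin{proof}
The upper bound follows from Corollary \bref{cor:Rates} and Lemma
\bref{lem:Envelope}(c) with $L=20L(f')$. For the lower bound we quote
\cite[Theorem 4.1 and Remark 4.2]{VasinGasnikov}. Suppose that $0<\alpha<1$,
$N\geq2$ and
\begin{equation*}
N>\Big(\frac{1+\alpha}{1-\alpha}\Big)^{\pi/(2(\pi-\arcsin\alpha))},
\end{equation*}
as is the case here. Then there exist a convex quadratic function $f$ on
$\R^{2(N+1)}$, an affine map $\widetilde{f'}$ with relative error at most
$\alpha$, and an initial point, such that every sequence which obeys the span
condition satisfies
\begin{equation*}
f(x)-F^*\geq\frac{L(f')R^2}{162}\,N^{-2+(2/\pi)\arcsin\alpha}
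\end{equation*}
after $N$ evaluations. This instance does not depend on the method, so the bound
holds for every outcome of the coins of a randomized method. Finally,
$\arcsin\alpha\geq\alpha$.
\end{proof}

\begin{remark}\label{rem:Why}
The choice of the parameters can be explained as follows. The control chain is
about $n/\epsilon$ times longer than the primary chain. Because it is itself
accelerated, it supplies a surplus of order $(n^2/\epsilon)\|\zeta\|^2$ in
\beqref{eq:Added}. This surplus pays for the variance $\|\zeta\|^2/\delta$ with
$\delta$ of order $\epsilon/n^2$. The expected cost of the control chain is then
only a fraction of order $1/n$ of the cost of the primary chain. Audits call for
audits at the lower levels, which raises this fraction to the order of
$1/\sqrt n$ (Lemma \bref{lem:Cost}). Thus a loss of $1+O(\epsilon)$ per level
calls for $n$ of order $\epsilon^{-2}$, for $K$ of order $\epsilon^{-8}$, and
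hence for $\alpha$ of order $\epsilon^4$.
\end{remark}

\section{Superiorization}\label{sec:Superiorization}

\subsection{Admissible perturbations:}
In the general form of superiorization proposed in
\cite[Section 4]{ReemDePierro}, a perturbation resilience theorem specifies a
family of perturbed runs, and one searches this family for a run with a low
value of an additional cost function $\phi$. Theorem \bref{thm:Main} specifies
such a family. Let $\mathbf d:H\to H$ be any fixed rule with
$\|\mathbf d(w)\|\leq1$ for all $w$; for instance, $\mathbf d(w)$ may be a
normalized negative subgradient of $\phi$ at $w$. The map
\begin{equation*}
\tilde p(y):=p_L(y)+\alpha\|y-p_L(y)\|\,\mathbf d(p_L(y))
\end{equation*}
satisfies \beqref{eq:Error}. Hence every forward-backward step of the run can be
deflected by the fraction $\min\{\alpha_0,(18\ln N)^{-4}\}$ of its length, and
the bound $O(1/N^2)$ of Corollary \bref{cor:Rates} remains valid. This is a
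guarantee for $F$ only. We do not claim that the value of $\phi$ improves.

\subsection{Concluding remarks:}
Three questions remain. The first is the exact power of $\alpha$ in Corollary
\bref{cor:Sharp}; we know only that it is between $1/4$ and $1$. The second
concerns errors which depend on the history of the run. In Step 2 of the proof
of Lemma \bref{lem:Audit} we used the fact that the result of an audit does not
depend on whether, or at which level, it was requested. We do not know whether
this requirement can be removed. The third is whether there is a version of the
method with constants small enough for actual computations.

\section{Appendix}\label{sec:Appendix}

The first lemma collects standard facts. Part (a) is a form of the basic
inequality of Beck and Teboulle \cite[Lemma 2.3]{BeckTeboulle}.

\begin{lem}\label{lem:Envelope}
Under the basic assumptions of Section \bref{sec:Scheme}, the following hold for
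all $x,w\in H$.
\begin{enumerate}[(a)]
\item If $p:=p_L(x)$ and $v:=L(x-p)$, then
$F(w)\geq F(p)+\langle v,w-p\rangle-(\tau/20)\|v\|^2$.
\item $F(p_L(x))\leq\Phi(x)$.
\item If $g\equiv0$, then $F(x)-F^*\leq2(\Phi(x)-F^*)$.
\item If \beqref{eq:Growth} holds with $\mu\leq L$, then
$\Phi(x)-F^*\geq(\mu/4)\dist(x,S)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The optimality condition in \beqref{eq:p_L} is $v-f'(x)\in\partial g(p)$, so
$g(w)\geq g(p)+\langle v-f'(x),w-p\rangle$. By the convexity of $f$ and the
descent lemma,
\begin{equation*}
f(w)\geq f(x)+\langle f'(x),w-x\rangle
\geq f(p)+\langle f'(x),w-p\rangle-\tfrac12L(f')\|p-x\|^2.
\end{equation*}
Add the two inequalities and note that
$\frac12L(f')\|p-x\|^2\leq(\tau/20)\|v\|^2$.

(b) For every $w$ we have
\begin{equation*}
F(p_L(x))\leq Q_L(p_L(x),x)\leq Q_L(w,x)\leq F(w)+L\|w-x\|^2.
\end{equation*}
Minimize over $w$ and recall that $1/(2\tau)=L$.

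(c) The descent lemma implies that $\|f'(w)\|^2\leq2L(f(w)-F^*)$. Using it again
together with Young's inequality, we get
\begin{equation*}
f(x)-F^*\leq f(w)-F^*+\frac{\|f'(w)\|^2}{2L}+L\|x-w\|^2
\leq2\big(f(w)-F^*+L\|x-w\|^2\big).
\end{equation*}
Minimize over $w$.

(d) For every $w$ we have
\begin{equation*}
F(w)-F^*+L\|x-w\|^2\geq\frac\mu2\big(\dist(w,S)^2+\|x-w\|^2\big)
\geq\frac\mu4\dist(x,S)^2.\qedhere
\end{equation*}
\end{proof}

\begin{lem}\label{lem:SigmaChain}
Let $\sigma>1$ and $m:=\lceil2\sigma\rceil$. There is a unique $t\in(0,1)$ such
that $\sum_{i=0}^{m-1}(1-t)^i=\sigma$, and it satisfies
$1/2\leq t\sigma\leq1$.
\end{lem}

\begin{proof}
As $t$ increases from $0$ to $1$, the sum decreases strictly and continuously
from $m$ to $1$. This gives existence and uniqueness. The number
$\Theta:=t\sigma=1-(1-t)^m$ belongs to $(0,1)$ and satisfies
$\Theta\geq1-e^{-tm}\geq1-e^{-2\Theta}$. The concave function
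$r\mapsto1-e^{-2r}-r$ vanishes at $0$ and is positive at $1/2$, so it is
positive on $(0,1/2]$. Hence $\Theta>1/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Asi}
H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford, \emph{Stochastic
bias-reduced gradient methods}, Advances in Neural Information Processing
Systems \textbf{34} (2021).

\bibitem{BeckTeboulle}
A.~Beck and M.~Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm
for linear inverse problems}, SIAM J. Imaging Sci. \textbf{2} (2009), 183--202.

\bibitem{RECAPP}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford, \emph{RECAPP: Crafting a more
efficient Catalyst for convex optimization}, Proceedings of the 39th
International Conference on Machine Learning, 2022.

\bibitem{CDH}
Y.~Censor, R.~Davidi, and G.~T. Herman, \emph{Perturbation resilience and
superiorization of iterative algorithms}, Inverse Problems \textbf{26} (2010),
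065008.

\bibitem{DGN}
O.~Devolder, F.~Glineur, and Yu.~Nesterov, \emph{First-order methods of smooth
convex optimization with inexact oracle}, Math. Program. \textbf{146} (2014),
37--75.

\bibitem{Gannot}
O.~Gannot, \emph{A frequency-domain analysis of inexact gradient methods}, Math.
Program. \textbf{194} (2022), 975--1016.

\bibitem{Gaucher}
R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx, \emph{From inexact gradients to
Byzantine robustness: acceleration and optimization under similarity},
arXiv:2602.03329 (2026).

\bibitem{Giles}
M.~B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res.
\textbf{56} (2008), 607--617.

\bibitem{Kornilov}
N.~Kornilov, M.~Alkousa, E.~Gorbunov, F.~Stonyakin, P.~Dvurechensky, and
A.~Gasnikov, \emph{Intermediate gradient methods with relative inexactness}, J.
Optim. Theory Appl. \textbf{207} (2025), 62.

\bibitem{LRP}
L.~Lessard, B.~Recht, and A.~Packard, \emph{Analysis and design of optimization
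algorithms via integral quadratic constraints}, SIAM J. Optim. \textbf{26}
(2016), 57--95.

\bibitem{Catalyst}
H.~Lin, J.~Mairal, and Z.~Harchaoui, \emph{Catalyst acceleration for first-order
convex optimization: from theory to practice}, J. Mach. Learn. Res. \textbf{18}
(2018), no.~212, 1--54.

\bibitem{MonteiroSvaiter}
R.~D.~C. Monteiro and B.~F. Svaiter, \emph{An accelerated hybrid proximal
extragradient method for convex optimization and its implications to
second-order methods}, SIAM J. Optim. \textbf{23} (2013), 1092--1125.

\bibitem{Nesterov}
Yu.~Nesterov, \emph{A method of solving a convex programming problem with
convergence rate $O(1/k^2)$}, Soviet Math. Dokl. \textbf{27} (1983), 372--376.

\bibitem{Polyak}
B.~T. Polyak, \emph{Introduction to Optimization}, Optimization Software, New
York, 1987.

\bibitem{ReemDePierro}
D.~Reem and A.~De~Pierro, \emph{A new convergence analysis and perturbation
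resilience of some accelerated proximal forward-backward algorithms with
errors}, Inverse Problems \textbf{33} (2017), 044001; arXiv:1508.05631.

\bibitem{RheeGlynn}
C.-H. Rhee and P.~W. Glynn, \emph{Unbiased estimation with square root
convergence for SDE models}, Oper. Res. \textbf{63} (2015), 1026--1043.

\bibitem{Rockafellar}
R.~T. Rockafellar, \emph{Monotone operators and the proximal point algorithm},
SIAM J. Control Optim. \textbf{14} (1976), 877--898.

\bibitem{Schmidt}
M.~Schmidt, N.~Le~Roux, and F.~Bach, \emph{Convergence rates of inexact
proximal-gradient methods for convex optimization}, Advances in Neural
Information Processing Systems \textbf{24} (2011).

\bibitem{Tseng}
P.~Tseng, \emph{Approximation accuracy, gradient methods, and error bound for
structured convex optimization}, Math. Program. \textbf{125} (2010), 263--295.

\bibitem{LongTails}
A.~Tyurin, Q.~Pham, V.~Khrulkov, and I.~Oseledets, \emph{LongTails: automated
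research in optimization}, arXiv:2611.13872 (2026).

\bibitem{VasinGasnikov}
A.~Vasin and A.~Gasnikov, \emph{Applying potential theory to lower bounds for
gradient methods with a relative error oracle}, arXiv:2611.38643 (2026).

\bibitem{VasinEtAl}
A.~Vasin, V.~Krivchenko, D.~Kovalev, F.~Stonyakin, N.~Tupitsa, P.~Dvurechensky,
M.~Alkousa, N.~Kornilov, and A.~Gasnikov, \emph{On solving minimization and
min-max problems by first-order methods with relative error in gradients},
arXiv:2503.06628 (2025).

\bibitem{VTG}
A.~Vasin, A.~Tyurin, and A.~Gasnikov, \emph{Adaptive first-order methods with
composite gradient error}, arXiv:2610.24863 (2026).

\bibitem{Villa}
S.~Villa, S.~Salzo, L.~Baldassarre, and A.~Verri, \emph{Accelerated and inexact
forward-backward algorithms}, SIAM J. Optim. \textbf{23} (2013), 1607--1633.

\end{thebibliography}

\end{document}
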